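\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}_\gamma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\fo}{f^{\mathrm{o}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rl}{r_{\mathrm{lin}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Exact benefit of deep learning with noisy gradient descent:\\ Optimal rates and separation from linear estimators\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
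\maketitle

\begin{abstract}
How much can a neural network trained by a gradient method gain over kernel methods? Suzuki and Akiyama studied this question in a teacher-student regression model. They bounded the excess risk of noisy gradient descent from above and that of linear estimators from below, and their two bounds separate for some values of the parameters. We determine the exact exponents on both sides. The minimax risk of linear estimators is found up to constants. Its exponent tends to $0$ as the dimension grows, whereas the earlier bound stopped at $1/2$. We also find the minimax exponent over all estimators and prove that noisy gradient descent, with the same architecture and update rule, attains the minimax rate up to a logarithmic factor. Consequently the network beats all linear estimators by a power of the sample size in every dimension and for all admissible parameters. As in the earlier work, the iteration bound for noisy gradient descent is exponential. We show that a different estimator reaches the optimal exponent in polynomial time.
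\end{abstract}

\section{Introduction}

A basic task of deep learning theory is to explain what is gained by learning features instead of fixing them. Analyses in the neural tangent kernel regime \citep{jacot} give optimization guarantees, but the resulting estimator is a kernel method. Nonparametric analyses show that networks can outperform all \emph{linear estimators}, a class containing kernel ridge regression with any kernel \citep{suzuki19,hayakawa}, but they do not analyze a training algorithm.

\citet{SA} connected these two approaches. They considered a fixed class $\F$ of infinitely wide sigmoid teachers on $[0,1]^d$, and a student trained by noisy gradient descent (NGD) with ridge regularization. In the notation recalled below, they proved that for every $\varepsilon>0$ the excess risks satisfy
\begin{equation}\label{eq:old}
\text{linear estimators:}\ \gtrsim n^{-\frac{2\tilde\beta+d}{2\tilde\beta+2d}-\varepsilon},
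\qquad
\text{NGD:}\ \lesssim n^{-\frac{\gamma}{\alpha_1+q\alpha_2+1}} .
\end{equation}
The second bound requires $0\le q\le s-3$ and $\gamma<\frac12+\alpha_1+q\alpha_2$. To our knowledge these remain the best bounds for this model. They leave open whether linear estimators can always achieve $n^{-1/2}$, whether NGD is statistically optimal, and whether the network has any advantage when $d$ or $\gamma$ is small.

Later work has treated other classes. \citet{AS} studied ReLU teachers with at most $d$ neurons. Their lower bound for linear estimators has exponent $(d+2)/(2d+2)$, which again stays above $1/2$. \citet{PN} proved the linear lower bound $n^{-3/(d+3)}$ on a ball of the ReLU variation space. That class is convex, and the best rate of any estimator on it is about $n^{-(d+3)/(2d+3)}$. Neither result determines the rates on $\F$.

In this paper we answer the three questions above. Our contributions are the following.
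\begin{itemize}
\item The minimax risk of linear estimators on $\F$ is of exact order $n^{-(2\tilde\beta-1)/(2\tilde\beta-1+d)}$ (Theorem~\ref{thm:lin}). This is polynomially larger than the bound in \eqref{eq:old}, and the exponent vanishes as $d\to\infty$.
\item NGD achieves $(\log n/n)^{2r/(2r+1)}$ for an explicit $r$ (Theorem~\ref{thm:ngd}), and no estimator improves on $n^{-2r/(2r+1)}$ (Theorem~\ref{thm:all}). This exponent always exceeds the NGD exponent in \eqref{eq:old}. It also exceeds the linear exponent for every $d\ge1$ and all admissible parameters.
\item In each fixed dimension, a thresholding estimator attains the optimal exponent in polynomial time without knowing the parameters of the model (Theorem~\ref{thm:poly}).
\end{itemize}

\paragraph{Other related work}
\citet{makovoz} improved the approximation rate of \citet{barron} for $M$ neurons by a factor $M^{-1/(2d)}$. \citet{SX} proved sharp entropy and width bounds for variation spaces using nearly orthogonal ridge functions, and our lower bounds adapt that construction. \citet{WL} gave a spectral treatment of such widths. The use of Langevin dynamics as a posterior sampler in this setting comes from \citet{suzuki20} and \citet{SA}. We analyze it with the PAC-Bayes method \citep{zhang,catoni} and the interpolation argument of \citet{VW}. Recently \citet{shang} obtained nearly optimal rates for mean-field Langevin dynamics in Gaussian index models, which have finitely many hidden directions. Our polynomial-time estimator rests on the sparsity of hyperplane singularities in ridgelet systems \citep{candes,donoho,GO}.

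\section{Problem setting and model}

We keep the setting of \citet{SA}. The data $D_n=(x_i,y_i)_{i=1}^n$ are i.i.d.\ with
\[
y_i=\fo(x_i)+\epsilon_i .
\]
The input has law $P_X$ on $\Omega=[0,1]^d$. The noise is independent of the input, has mean zero, and satisfies $|\epsilon_i|\le U$. We write $\|\cdot\|$ and $\ip{\cdot,\cdot}$ for the norm and inner product of $L_2(P_X)$, and $|\cdot|$ for the Euclidean norm. Under the squared loss, the excess risk of $\fh$ equals $\|\fh-\fo\|^2$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, the noise law and the fixed parameters of the model. They never depend on $n$ or on the teacher. All rates are asserted for sufficiently large $n$.

\subsection{Model of true functions}

Fix $R\ge1$ and write $\bar w=R\tanh(w/R)$. A parameter is a sequence $W=(w_m)_{m\ge1}$ with $w_m=(w_{1,m},w_{2,m})\in\R^{d+1}\times\R$. Given scales $a_m$ and activations $\sigma_m$, define
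\[
f_W(x)=\sum_{m\ge1}a_m\bar w_{2,m}\,\sigma_m(w_{1,m}^\top[x;1]),
\qquad
\|W\|_{\cH_\gamma}^2=\sum_{m\ge1}m^{2\gamma}|w_m|^2 .
\]
This norm corresponds to the weights $\mu_m=m^{-2}$ under which \eqref{eq:old} was proved. For a fixed $\gamma>0$, the teacher belongs to
\[
\F=\{f_W:\|W\|_{\cH_\gamma}\le1\}.
\]
A parameter has \emph{width} $M$ if $w_m=0$ for $m>M$. We then identify it with a vector in $\R^{M(d+2)}$.

\section{Estimators}

\textbf{Linear estimator.}
An estimator is linear if
\[
\fh(x)=\sum_{i=1}^ny_i\,\varphi_i(x_1,\dots,x_n,x)
\]
for measurable functions $\varphi_i$ that are square integrable in $x$. Kernel ridge regression, random feature regression and nearest neighbor regression are examples. We compare
\[
R_{\mathrm{lin}}(\F)=\inf_{\fh\text{ linear}}\ \sup_{\fo\in\F}\E\|\fh-\fo\|^2
\]
with $R_{\mathrm{all}}(\F)$, in which the infimum runs over all estimators.

\medskip\noindent
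\textbf{Noisy gradient descent with regularization.}
Let $\Lh(W)=\frac1n\sum_i(y_i-f_W(x_i))^2$. A student of width $M$ is trained on $\Lh(W)+\frac\lambda2\|W\|_{\cH_\vartheta}^2$, where $\vartheta\ge1$. Let $A$ be the diagonal operator that multiplies $w_m$ by $\lambda_m=\lambda m^{2\vartheta}$. Starting at $W_0=0$, NGD iterates
\begin{equation}\label{eq:ngd}
W_{k+1}=(I+\eta A)^{-1}\Big(W_k-\eta\nabla\Lh(W_k)+\sqrt{2\eta/\beta}\;\xi_k\Big),
\end{equation}
with independent standard Gaussian vectors $\xi_k$. The case $\vartheta=1$ is the algorithm of \citet{SA}, and it suffices for the optimal rate. We allow larger $\vartheta$ in order to obtain that rate for arbitrarily wide students as well. Throughout, $\beta=\beta_0n$ for a fixed $0<\beta_0<1/(2U^2)$.

The associated Gibbs measure is
\[
\pi(\dd W)\propto e^{-\beta\Lh(W)}\nu(\dd W),\qquad \nu=N(0,(\beta A)^{-1}).
\]
We abbreviate $\cE(W)=\|f_W-\fo\|^2$.

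\section{Convergence rate of estimators}

The following two assumptions are taken from \citet{SA}.

\begin{Assumption}\label{as:1}
For some $\alpha_1>1/2$ we have $|a_m|\le m^{-2\alpha_1}$. Moreover $\|\sigma_m\|_\infty\le1$, and the first three derivatives of $\sigma_m$ are bounded uniformly in $m$.
\end{Assumption}

\begin{Assumption}\label{as:2}
$P_X$ is uniform on $\Omega$. For some $\alpha_1>1/2$, $\alpha_2>\gamma/2$ and $s\ge3$,
\[
a_m=m^{-2\alpha_1},\qquad \sigma_m(u)=m^{-2s\alpha_2}\sigma(m^{2\alpha_2}u),\qquad \sigma(u)=1/(1+e^{-u}).
\]
\end{Assumption}

Assumption~\ref{as:2} implies Assumption~\ref{as:1}. Under Assumption~\ref{as:2}, the $m$-th neuron of a teacher has amplitude at most $m^{-p}$ and slope at most $m^{\kappa}$, where
\[
p=2\alpha_1+2s\alpha_2+\gamma,\qquad \kappa=2\alpha_2-\gamma .
\]
Put $\rho=p/\kappa$. Then $p>1$ and $\rho>1$, and the constant in \eqref{eq:old} is $\tilde\beta=\rho+1$. Our rates are governed by
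\begin{equation}\label{eq:r}
\rl=\frac1{2d}+\frac{\rho}{d},
\qquad
r=\frac1{2d}+\max\Big\{p,\ \frac\rho d+\frac\rho2\Big\}.
\end{equation}

\subsection{Minimax rate for linear estimators}

\begin{Theorem}\label{thm:lin}
Under Assumption~\ref{as:2}, if $\mathrm{Var}(\epsilon_1)>0$, then
\[
R_{\mathrm{lin}}(\F)\asymp n^{-\frac{2\rl}{2\rl+1}}=n^{-\frac{2\tilde\beta-1}{2\tilde\beta-1+d}} .
\]
\end{Theorem}

Appendix~\ref{app:lin} contains the proof. The earlier argument places a Gaussian bump in the convex hull of $\F$. A bump of width $1/\tau$ occupies volume $\tau^{-d}$, so its $L_2$ norm is small. We use ridge functions of width $1/\tau$, which occupy volume $\tau^{-1}$ and lie in $\F$ itself. There are still about $\tau^d$ nearly orthogonal ones. A linear estimator must either miss one of them or pay variance for all of them.

\subsection{Upper bound for deep learning}

We first control the optimization error. The next statement plays the role of Proposition~1 of \citet{SA}. Put $F=R\sum_m|a_m|$ and $\bar R=(2F+U)^2$, so that $|f_W|\le F$ and $0\le\Lh\le\bar R$.

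\begin{Proposition}\label{prop:mix}
Suppose Assumption~\ref{as:1} holds, $0<\lambda\le1$ and $0<\eta\le\frac12M^{-2\vartheta}$. Let $\Lambda=\lambda e^{-\beta\bar R}$. For all $k\ge1$, almost surely,
\[
\big|\E[\cE(W_k)\mid D_n]-\E_\pi\cE\big|\le\Xi_k:=
C\Big\{\Big(n+M\log\frac1{\eta\lambda}\Big)e^{-\Lambda\eta(k-1)}+\frac{n\eta M^{1+4\vartheta}}{\Lambda}\Big\}^{1/2},
\]
where $C$ is independent of $M,\vartheta,\lambda,\eta,k$.
\end{Proposition}

The main new ingredient on the statistical side is that every teacher can be compressed into a narrow student.

\begin{Proposition}\label{prop:approx}
Under Assumption~\ref{as:2} there is $M_0$ with the following property. For every $M\ge M_0$ and $f\in\F$, some $W^*$ of width $M$ satisfies
\[
\|f_{W^*}-f\|\le CM^{-r},\qquad |W^*|^2\le2M^{1+4r\kappa}.
\]
\end{Proposition}

Keeping the first $M$ teacher neurons guarantees only $M^{1/2-p}$. Our student uses part of its width to imitate the whole tail of the teacher. The two terms in the maximum in \eqref{eq:r} express two constraints on that tail: its neurons are small, and few of them can be steep at the same time.

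\begin{Theorem}\label{thm:ngd}
Suppose Assumption~\ref{as:2} holds. Let $1\le\vartheta\le\log n$ and
\[
M_n=\big\lceil(n/\log n)^{1/(2r+1)}\big\rceil,\qquad \lambda=n^{-2-2\kappa}M_n^{-2\vartheta}.
\]
For every $M\ge M_n$, $0<\eta\le\frac12M^{-2\vartheta}$ and $k\ge1$,
\[
\sup_{\fo\in\F}\E\|f_{W_k}-\fo\|^2\le
C\min\Big\{\frac M{M_n},\,n^{\frac{1+\kappa}\vartheta}\Big\}\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+1}}+\Xi_k,
\]
with $C$ independent of $M,\vartheta,\eta,k$. In particular, the risk is at most
\[
C\Big(\frac{\log n}{n}\Big)^{\frac{2r}{2r+1}}+\Xi_k
\]
both for $\vartheta=1$ with $M=M_n$, and for $\vartheta=\log n$ with any $M\ge M_n$.
\end{Theorem}

If $M$ is at most polynomial in $n$, then $\eta=e^{-C'n}$ and $k\ge e^{2C'n}$ give $\Xi_k\le1/n$ for a large constant $C'$. The iteration bound is thus exponential, as it is in \citet{SA}.

Theorem~\ref{thm:ngd} uses a smaller $\lambda$ than their choice $\lambda=1/\beta$. That choice also admits a better bound than was known, for general activations and any $P_X$.

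\begin{Proposition}\label{prop:general}
Suppose Assumption~\ref{as:1} holds, $\vartheta=1$, $\lambda=1/\beta$ and $0<\eta\le\frac12M^{-2}$. Put $\bar\gamma=\min\{\gamma,1\}$ and $\alpha_*=4\alpha_1+\max\{1,2\bar\gamma\}$. For every $M\ge n^{1/\alpha_*}$,
\[
\sup_{\fo\in\F}\E\|f_{W_k}-\fo\|^2\le Cn^{-(4\alpha_1+2\bar\gamma-1)/\alpha_*}\log n+\Xi_k .
\]
\end{Proposition}

Theorem~2 of \citet{SA} gives the exponent $\gamma/(\alpha_1+1)$ for $\gamma<\alpha_1+\frac12$, and ours is strictly larger on this whole range. For $\gamma\ge1$ it equals $1-1/(4\alpha_1+2)$, while theirs is below $1-1/(2\alpha_1+2)$. For $\gamma<1$, use $\alpha_*\le4\alpha_1+2$ and $(4\alpha_1-1)(\alpha_1+1)>2\alpha_1\gamma$. The results of this subsection are proved in Appendix~\ref{app:ngd}.

\subsection{Optimality and computational cost}

A lower bound for all estimators needs some regularity of the noise. We assume that it has a density $p_\epsilon$ with
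\begin{equation}\label{eq:hell}
\int\Big(\sqrt{p_\epsilon(u-t)}-\sqrt{p_\epsilon(u)}\Big)^2\dd u\le Ct^2\qquad(t\in\R).
\end{equation}
An example is $U^{-1}\cos^2(\pi u/(2U))$ on $[-U,U]$, whose square root lies in $H^1(\R)$.

\begin{Theorem}\label{thm:all}
Under Assumption~\ref{as:2} and \eqref{eq:hell}, $R_{\mathrm{all}}(\F)\gtrsim n^{-2r/(2r+1)}$.
\end{Theorem}

Hence NGD is minimax optimal up to a factor smaller than $\log n$. The next theorem shows that the optimal exponent does not require exponential computation.

\begin{Theorem}\label{thm:poly}
For each $d$ there is an estimator $\fh$, not depending on $\alpha_1,\alpha_2,s,\gamma,R,U$, that can be constructed and evaluated in time polynomial in $n$ and has the following property. Under Assumption~\ref{as:2}, for every $\varepsilon>0$,
\[
\sup_{\fo\in\F}\E\|\fh-\fo\|^2\le C_\varepsilon n^{-\frac{2r}{2r+1}+\varepsilon}.
\]
\end{Theorem}

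This estimator thresholds coefficients in a ridgelet frame adapted to the cube. It is not a gradient method, and the degree of its running time depends on $d$. The two theorems are proved in Appendices~\ref{app:all} and~\ref{app:poly}.

\subsection{Comparison between linear estimators and deep learning}

By \eqref{eq:r}, $r\ge\rl+\rho/2$. Let $R_{\mathrm{NN}}$ be the worst-case risk of NGD under either tuning in Theorem~\ref{thm:ngd}, run until $\Xi_k\le1/n$. Under Assumption~\ref{as:2} and \eqref{eq:hell}, Theorems~\ref{thm:lin}--\ref{thm:all} give
\[
\frac{R_{\mathrm{lin}}(\F)}{R_{\mathrm{NN}}}=n^{\frac1{2\rl+1}-\frac1{2r+1}+o(1)} .
\]
The exponent is positive for every $d\ge1$ and all admissible parameters. In contrast, \eqref{eq:old} gives no separation in any dimension when $\gamma\le(\alpha_1+1)/2$.

Both bounds in \eqref{eq:old} are improved by a power of $n$. On the linear side this holds because $t/(t+d)$ increases with $t$. On the network side, the old exponent is below $1-1/(2\alpha_1+2q\alpha_2+2)$, and $2r+1>2p+1>2\alpha_1+2q\alpha_2+2$.

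The table lists the exponent $e$ of each rate $n^{-e}$ for the example $s=3$, $\alpha_1=\gamma=3$, $\alpha_2=12$ of \citet{SA}.\footnote{We use $\tilde\beta=34/7$, which is the value their definition gives in this example. Their text reports $17/3$.}
\begin{center}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{Linear estimators}&\multicolumn{2}{c}{NGD}\\
$d$&bound \eqref{eq:old}&exact&bound \eqref{eq:old}&exact\\\hline
1&$\le0.915$&$0.897$&$\ge0.75$&$0.994$\\
10&$\le0.664$&$0.466$&$\ge0.75$&$0.994$\\
100&$\le0.524$&$0.080$&$\ge0.75$&$0.994$
\end{tabular}
\end{center}

\section{Conclusion}

We found the minimax exponents of linear estimators and of all estimators in the teacher-student model of Suzuki and Akiyama, and showed that noisy gradient descent attains the latter. The network therefore has a polynomial advantage throughout the model. As the dimension grows, the linear exponent tends to zero while the exponent of the network stays above $2p/(2p+1)$. It remains open whether the logarithmic factor is necessary, and whether noisy gradient descent itself can reach the optimal rate in polynomial time.

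\appendix

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

We begin with three lemmas, which are also used in the later appendices. Assumption~\ref{as:2} is in force. A \emph{neuron} is a function $g_\theta(x)=\sigma(\theta^\top[x;1])$ with $\theta\in\R^{d+1}$.

\begin{Lemma}\label{lem:coord}
For a series $f=\sum_mc_mg_{\theta_m}$, put $u_m=m^p|c_m|$ and $v_m=m^{-\kappa}|\theta_m|$. Every $f\in\F$ has such a representation with $\sum u_m^2\le1$ and $\sum v_m^2\le1$, and then
\begin{equation}\label{eq:tail}
\sum_{m>K}|c_m|\le K^{1/2-p}\qquad(K=1,2,\dots).
\end{equation}
Conversely, if $\sum u_m^2\le1/8$ and $\sum v_m^2\le1/2$, then $f\in\F$.
\end{Lemma}

\begin{proof}
The network $f_W$ has $c_m=m^{\gamma-p}\bar w_{2,m}$ and $\theta_m=m^{\kappa+\gamma}w_{1,m}$. Hence $u_m=m^\gamma|\bar w_{2,m}|$ and $v_m=m^\gamma|w_{1,m}|$. The first claim follows from $|\bar w|\le|w|$, and \eqref{eq:tail} from Cauchy--Schwarz and $p>1$. For the converse, every $t\in[-\frac12,\frac12]$ equals $\bar w$ for some $w$ with $|w|\le2|t|$.
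\end{proof}

Fix an integer $\ell\ge\rho+\frac12$. For an integer $T\ge1$, divide $\Omega$ into $T^d$ equal cubes. Let $V_T$ be the space of functions that are polynomials of degree less than $\ell$ on each cube, so that $\dim V_T\le CT^d$. Let $P_T$ be the orthogonal projection onto $V_T$, and let $Q_T=I-P_T$.

\begin{Lemma}\label{lem:poly}
For all $\theta$ and $T$, $\ \|Q_Tg_\theta\|\le CT^{-1/2}\min\{1,|\theta|/T\}^{\rho}$.
\end{Lemma}

\begin{proof}
Write $\theta=[w;b]$. If $w=0$, then $g_\theta$ is constant and $Q_Tg_\theta=0$. Otherwise, integrating first along a coordinate where $|w_i|$ is largest gives, for $h\ge0$,
\begin{equation}\label{eq:slab}
\int_\Omega h(w^\top x+b)\,\dd x\le\frac{\sqrt d}{|w|}\int_\R h .
\end{equation}
Each derivative of $g_\theta$ of order $\ell$ therefore has norm at most $C|w|^{\ell-1/2}$. The Bramble--Hilbert inequality on each cube yields
\[
\|Q_Tg_\theta\|\le CT^{-\ell}|w|^{\ell-1/2}=CT^{-1/2}(|w|/T)^{\ell-1/2},
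\]
which proves the claim for $|w|\le T$. For $|w|>T$, let $\theta'=T\theta/|w|$. We have $|\sigma(at)-\sigma(t)|\le e^{-|t|}$ for $a\ge1$, so \eqref{eq:slab} gives $\|g_\theta-g_{\theta'}\|\le CT^{-1/2}$. Now apply the first case to $\theta'$.
\end{proof}

The next lemma adapts the nearly orthogonal ridge functions of \citet{SX}. Here each function must consist of a bounded number of neurons with controlled slopes.

\begin{Lemma}\label{lem:riesz}
For every sufficiently large $\tau$ there are $N\asymp\tau^d$ functions $e_1,\dots,e_N$ such that
\begin{equation}\label{eq:riesz}
c|z|^2\le\Big\|\sum_jz_je_j\Big\|^2\le C|z|^2\qquad(z\in\R^N).
\end{equation}
Each $e_j$ is a linear combination of $d+2$ neurons with $|\theta|\le C\tau$ and with coefficients at most $C\sqrt\tau$ in absolute value.
\end{Lemma}

\begin{proof}
Let $\psi(t)=\sum_{l=0}^{d+1}(-1)^{d+1-l}\binom{d+1}l\sigma(t+l)$. Then $\psi=\Psi^{(d)}$, where $\Psi$ is the convolution of $\sigma'$ with $d+1$ copies of $1_{[-1,0]}$. Both $|\psi|$ and $|\Psi|$ are at most $Ce^{-|t|}$, and $\psi$ is analytic and not identically zero.

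In this proof write $x=(x_1,x')\in\R\times\R^{d-1}$. Let $D\ge1$ be a constant to be chosen, and let $\tau\ge16D$. Define
\[
e_{\zeta,j}(x)=\sqrt\tau\,\psi(\tau x_1+D\zeta^\top x'-Dj)
\]
for $\zeta\in\Z^{d-1}$ and $j\in\Z$ with $D\|\zeta\|_1\le\tau/16$ and $|Dj-\tau/2|\le\tau/16$. There are $\asymp(\tau/D)^d$ such pairs, and the functions have the required form.

Choose smooth compactly supported $\chi_\pm$ with $0\le\chi_-\le1_\Omega\le\chi_+$ and $\chi_-=1$ on $[\frac14,\frac34]^d$. For $\chi\in\{\chi_-,\chi_+\}$, the substitution $t=\tau x_1+D\zeta^\top x'-Dj$ gives the Gram entries
\[
\int e_{\zeta,j}e_{\zeta',j'}\chi\,\dd x
=\int\psi(t)\int\psi\big(t+D(\zeta'-\zeta)^\top x'-D(j'-j)\big)X_t(x')\,\dd x'\,\dd t,
\]
where $X_t(x')=\chi\big((t+Dj-D\zeta^\top x')/\tau,\,x'\big)$. The functions $X_t$ are supported in a fixed ball. Their derivatives are bounded independently of $t,\tau,D,\zeta,j$.

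If $|t|\le\tau/8$, then $X_t\ge1$ on $[\frac14,\frac34]^{d-1}$. Hence the diagonal entries lie between two positive constants that do not depend on $D$.

Now fix a row $(\zeta,j)$. The entries with $\zeta'=\zeta$ and $j'\ne j$ have absolute sum at most $Ce^{-D/2}$. For $\zeta'\ne\zeta$, integrate by parts $d$ times in $x'$ along $\zeta'-\zeta$. This replaces the inner $\psi$ by $\Psi$ and produces a factor $(D|\zeta'-\zeta|)^{-d}$. Since $\sup_u\sum_{j'}|\Psi(u-Dj')|\le C$, these entries have absolute sum at most
\[
CD^{-d}\sum_{\zeta''\in\Z^{d-1}\setminus\{0\}}|\zeta''|^{-d}\le CD^{-d}.
\]
For a large fixed $D$, Gershgorin's theorem places the spectra of both Gram matrices in an interval $[c,C]$ with $c>0$. Since $\chi_-\le1_\Omega\le\chi_+$, this proves \eqref{eq:riesz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
\emph{Upper bound.} Since $\kappa\rho=p$, $\rho\ge1$ and $v_m\le1$, Lemmas~\ref{lem:coord} and~\ref{lem:poly} give
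\[
\|Q_T\fo\|\le CT^{-\rho-1/2}\sum_mu_mv_m^\rho\le CT^{-\rho-1/2}.
\]
Let $(h_j)$ be an orthonormal basis of $V_T$. The estimator $\fh=\sum_j\big(\frac1n\sum_iy_ih_j(x_i)\big)h_j$ is linear and has mean $P_T\fo$. Its integrated variance is at most $(F+U)^2\dim V_T/n$. Its risk is thus $\lesssim T^{-2\rho-1}+T^d/n$. Take $T=\lceil n^{1/(2\rho+1+d)}\rceil$.

\emph{Lower bound.} Take the functions of Lemma~\ref{lem:riesz}, and put $\Delta=c_1\tau^{-\rho-1/2}$. Place the $d+2$ neurons of $\Delta e_j$ at the indices following $\lceil C_1\tau^{1/\kappa}\rceil$. Then $\sum v_m^2\le CC_1^{-2\kappa}$ and $\sum u_m^2\le CC_1^{2p}c_1^2$. Choosing $C_1$ large and then $c_1$ small, Lemma~\ref{lem:coord} shows that $\Delta e_j\in\F$ for every $j$.

Consider a linear estimator with worst-case risk $\mathcal R<\infty$. Regard $\varphi_i$ as a random element of $L_2(P_X)$, and let $\mathcal Tf=\sum_if(x_i)\varphi_i$. For $f\in\F$, the bias-variance decomposition gives
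\begin{equation}\label{eq:bv}
\E\|\mathcal Tf-f\|^2+\mathrm{Var}(\epsilon_1)\,\E\sum_i\|\varphi_i\|^2\le\mathcal R .
\end{equation}
Put $t_j=\E\ip{\mathcal Te_j,e_j}=\E\sum_ie_j(x_i)\ip{\varphi_i,e_j}$. By \eqref{eq:bv} with $f=\Delta e_j$,
\[
\big|\,\|e_j\|^2-t_j\big|\le\|e_j\|\sqrt{\mathcal R}/\Delta .
\]
If $t_j\le\|e_j\|^2/2$ for some $j$, it follows that $\mathcal R\gtrsim\Delta^2$.

Otherwise $t_j\gtrsim1$ for all $j$. By duality, the upper bound in \eqref{eq:riesz} gives $\sum_j\ip{\varphi,e_j}^2\le C\|\varphi\|^2$ for every $\varphi$. Cauchy--Schwarz and \eqref{eq:bv} then yield
\[
N\lesssim\sum_jt_j^2\le\sum_jn\|e_j\|^2\,\E\sum_i\ip{\varphi_i,e_j}^2\lesssim n\,\E\sum_i\|\varphi_i\|^2\lesssim n\mathcal R .
\]
In both cases $\mathcal R\gtrsim\min\{\tau^{-2\rho-1},\tau^d/n\}$. Take $\tau=n^{1/(2\rho+1+d)}$, and note that $2\rho+1=2\tilde\beta-1=2d\rl$.
\end{proof}

\section{Proofs of Propositions \ref{prop:mix}--\ref{prop:general} and Theorem \ref{thm:ngd}}\label{app:ngd}

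Under Assumption~\ref{as:1}, $|\nabla_Wf_W(x)|^2\le C\sum_ma_m^2$. The Hessian of $f_W(x)$ in $W$ is block diagonal with uniformly bounded blocks. Hence, uniformly in $M$,
\begin{equation}\label{eq:smooth}
\|f_W-f_{W'}\|_\infty\le C|W-W'|,\qquad|\nabla\Lh|\le C,\qquad\|\nabla^2\Lh\|_{\mathrm{op}}\le C .
\end{equation}

\subsection{Auxiliary lemmas}

The first lemma rounds most coordinates of a vector while preserving linear constraints, with an error comparable to that of independent rounding. This principle is known from \citet{bansal}. The version we need has a short deterministic proof.

\begin{Lemma}\label{lem:round}
Let $(h_m)_{m\in\mathcal I}$ be finitely many vectors of norm at most one in a Hilbert space. Let $t\in[0,1]^{\mathcal I}$, and let $L$ be a linear map on $\R^{\mathcal I}$ of rank at most $D$. There is $t'\in[0,1]^{\mathcal I}$, with at most $2D$ coordinates in $(0,1)$, such that
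\[
Lt'=Lt,\qquad\Big\|\sum_m(t'_m-t_m)h_m\Big\|^2\le2\sum_mt_m .
\]
\end{Lemma}

\begin{proof}
Let $t'$ minimize
\[
\Phi(t')=\Big\|\sum_m(t'_m-t_m)h_m\Big\|^2+2\sum_mt'_m(1-t'_m)
\]
over the compact set $\{t'\in[0,1]^{\mathcal I}:Lt'=Lt\}$. The error bound follows from $\Phi(t')\le\Phi(t)$.

Let $S=\{m:0<t'_m<1\}$, and suppose that $|S|>2D$. The space $\{z\in\R^S:Lz=0\}$ then has dimension greater than $|S|/2$. The nonnegative quadratic form $\|\sum_{m\in S}z_mh_m\|^2$ has trace at most $|S|$. So its value is less than $2$ at some unit vector $z$ of that space. Then $\Phi$ is strictly concave along $z$, and small moves from $t'$ in both directions $\pm z$ are feasible. This contradicts minimality.
\end{proof}

The second lemma is a PAC-Bayes oracle inequality in the style of \citet{zhang} and \citet{catoni}. We write $\log_+=\max\{\log,0\}$.

\begin{Lemma}\label{lem:oracle}
Suppose Assumption~\ref{as:1} holds. For every $K\le M$ and every deterministic $W^*$ of width $K$,
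\[
\E_{D_n}\E_\pi\cE\lesssim\cE(W^*)+\lambda\|W^*\|_{\cH_\vartheta}^2
+\frac1n\Big(1+\sum_{m\le K}\log_+\frac1{\lambda_m}+\sum_{K<m\le M}\frac{a_m^2}{\lambda_m}\Big).
\]
The implicit constant is independent of $K,M,\lambda,\vartheta,W^*$.
\end{Lemma}

\begin{proof}
Fix $W$, and let $g=f_W-\fo$ and
\[
\widehat\cE(W)=\Lh(W)-\frac1n\sum_i\epsilon_i^2=\frac1n\sum_i\big(g(x_i)^2-2\epsilon_ig(x_i)\big).
\]
Hoeffding's lemma and $|g|\le2F$ give
\[
\E_\epsilon e^{-\beta_0(g(x)^2-2\epsilon g(x))}\le e^{-\beta_0(1-2\beta_0U^2)g(x)^2}\le1-cg(x)^2 .
\]
Therefore $\E_{D_n}\exp\big(cn\cE(W)-\beta\widehat\cE(W)\big)\le1$. By the Donsker--Varadhan inequality,
\[
\E_\pi[cn\cE-\beta\widehat\cE]\le\KL(\pi\|\nu)+\log\E_\nu e^{cn\cE-\beta\widehat\cE},
\]
and the last term has nonpositive expectation by Jensen's inequality. The measure $\pi$ minimizes $\beta\E_{\tilde\nu}\widehat\cE+\KL(\tilde\nu\|\nu)$ over probability measures $\tilde\nu$. So every deterministic $\tilde\nu$ satisfies
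\begin{equation}\label{eq:pac}
cn\,\E_{D_n}\E_\pi\cE\le\beta\,\E_{\tilde\nu}\cE+\KL(\tilde\nu\|\nu).
\end{equation}

Let the blocks $w_m$ be independent under $\tilde\nu$. For $m\le K$, take $w_m\sim N(w_m^*,\beta^{-1}\min\{1,\lambda_m^{-1}\}I)$. For $m>K$, keep the prior law $N(0,(\beta\lambda_m)^{-1}I)$. The formula for the divergence between Gaussians gives
\[
\KL(\tilde\nu\|\nu)\le\frac{\beta\lambda}2\|W^*\|_{\cH_\vartheta}^2+\frac{d+2}2\sum_{m\le K}\log_+\frac1{\lambda_m}.
\]
The sum of the first $K$ terms of $f_W$ differs from $f_{W^*}$ by at most $C\sum_{m\le K}|a_m||w_m-w_m^*|$. Since $\sum|a_m|<\infty$, the second moment of this bound is at most $C/\beta$. The remaining terms are independent, and they have mean zero because $\bar w_{2,m}$ is symmetric and independent of $w_{1,m}$. Hence
\[
\E_{\tilde\nu}\cE\le2\cE(W^*)+\frac C\beta+\sum_{K<m\le M}\frac{a_m^2}{\beta\lambda_m}.
\]
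Substituting both estimates in \eqref{eq:pac} proves the lemma.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
We adapt the interpolation argument of \citet{VW} to the semi-implicit update. Put $L=M^{2\vartheta}$, $b(W)=-AW-\nabla\Lh(W)$ and $Z_k=(I+\eta A)W_k$. Then $\lambda I\preceq A\preceq LI$, the map $b$ is $CL$-Lipschitz, and $\nabla\log\pi=\beta b$. The update \eqref{eq:ngd} becomes
\[
Z_{k+1}=Z_k+\eta b(W_k)+\sqrt{2\eta/\beta}\,\xi_k .
\]
All expectations in this proof are conditional on $D_n$.

\emph{Moments.} With $S=(I+\eta A)^{-1}$,
\[
W_k=\sum_{j=1}^kS^j\big(-\eta\nabla\Lh(W_{k-j})+\sqrt{2\eta/\beta}\,\xi_{k-j}\big).
\]
We have $\sum_{j\ge1}\eta A_{ii}S_{ii}^j=1$ and $\sum_{j\ge1}S_{ii}^{2j}\le1/(2\eta A_{ii})$. Thus the gradient part of $(AW_k)_i$ is bounded by $C$, and its Gaussian part has variance at most $A_{ii}/\beta$. It follows that $\E|AW_k|^2\le CML$.

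For $0\le t\le\eta$, let $Z_{k,t}=Z_k+tb(W_k)+\sqrt{2/\beta}\,B_t$, where $B$ is an independent Brownian motion. Then $Z_{k,\eta}$ has the law of $Z_{k+1}$, and
\begin{equation}\label{eq:step}
\E|Z_{k,t}-W_k|^2\le C(\eta^2ML+\eta M)\le C\eta M .
\end{equation}

\emph{Entropy decay.} For $k\ge1$, let $q_t$ be the density of $Z_{k,t}$, and let $\mathcal J_t=\E_{q_t}|\nabla\log(q_t/\pi)|^2$. The Gaussian $\nu$ satisfies the logarithmic Sobolev inequality with constant $\beta\lambda$. A perturbation of the log-density with oscillation at most $\beta\bar R$ costs at most a factor $e^{\beta\bar R}$ in this constant \citep{HS}. Hence $\mathcal J_t\ge2\beta\Lambda\,\KL(q_t\|\pi)$.

The density solves $\partial_tq_t=-\nabla\cdot(q_t\bar b_t)+\beta^{-1}\Delta q_t$, where $\bar b_t(z)=\E[b(W_k)\mid Z_{k,t}=z]$. Integration by parts, Young's inequality and \eqref{eq:step} give
\begin{align*}
\frac{\dd}{\dd t}\KL(q_t\|\pi)
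&=-\frac{\mathcal J_t}\beta+\E\Big[(b(W_k)-b(Z_{k,t}))^\top\nabla\log\frac{q_t}\pi(Z_{k,t})\Big]\\
&\le-\frac{\mathcal J_t}{2\beta}+\frac\beta2\E|b(W_k)-b(Z_{k,t})|^2
\le-\Lambda\,\KL(q_t\|\pi)+C\beta\eta ML^2 .
\end{align*}
Write $H_k$ for the divergence of the law of $Z_k$ from $\pi$. Integrating over successive steps yields
\[
H_k\le e^{-\Lambda\eta(k-1)}H_1+C\beta\eta ML^2/\Lambda .
\]
Since $Z_1\sim N(-\eta\nabla\Lh(0),2\eta\beta^{-1}I)$, $2\eta A\preceq I$ and $\log(\dd\nu/\dd\pi)\le\beta\bar R$, we have $H_1\le C\big(\beta+M\log\frac1{\eta\lambda}\big)$.

Finally, $\cE$ is bounded, and it is Lipschitz by \eqref{eq:smooth}. Pinsker's inequality and \eqref{eq:step} at $t=0$ give $|\E\cE(W_k)-\E_\pi\cE|\le C\sqrt{H_k}+C\sqrt{\eta M}$. This implies the claim because $\Lambda\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Write $f=\sum_mc_mg_m$ as in Lemma~\ref{lem:coord}, with $g_m=g_{\theta_m}$. We keep the important terms and sparsify the others, as in \citet{DT}. We measure importance only after projecting out $V_T$, and we reproduce the component in $V_T$ exactly.

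For a large integer $K$, set
\[
T=\lceil K^{1/d}\rceil,\qquad J=\lceil K^{2r}\rceil,\qquad\delta=K^{-r-1/2}.
\]
By \eqref{eq:tail}, discarding the terms with $m>J$ costs at most $J^{-1/2}\le K^{-r}$. For $K<m\le J$, put
\[
z_m=|c_m|\,\|Q_Tg_m\|/\delta,\qquad t_m=\min\{1,z_m+1/J\}\in(0,1].
\]

\emph{Step 1: $\sum_mt_m\le CK$.} It suffices to bound $\sum_m\min\{1,z_m\}$. If $r=p+\frac1{2d}$, then Lemma~\ref{lem:poly} and \eqref{eq:tail} give
\[
\sum_mz_m\le CK^{r+1/2}K^{-1/(2d)}K^{1/2-p}=CK .
\]
Otherwise $r=\frac1{2d}+\frac\rho d+\frac\rho2$, and Lemma~\ref{lem:poly} gives
\[
z_m\le CK^{r+1/2}K^{-(\rho+1/2)/d}u_mv_m^\rho=CK^{(1+\rho)/2}u_mv_m^\rho .
\]
Since $2/(1+\rho)\le1$, H\"older's inequality yields
\[
\sum_m\min\{1,z_m\}\le\sum_mz_m^{\frac2{1+\rho}}
\le CK\Big(\sum_mu_m^2\Big)^{\frac1{1+\rho}}\Big(\sum_mv_m^2\Big)^{\frac\rho{1+\rho}}\le CK .
\]

\emph{Step 2: sparsification.} Let $\mathcal I=\{K<m\le J:t_m<1\}$. For $m\in\mathcal I$, the vector $h_m=c_mQ_Tg_m/(\delta t_m)$ has norm $z_m/t_m\le1$. Apply Lemma~\ref{lem:round} with
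\[
Lt'=\Big(\sum_{m\in\mathcal I}\frac{t'_m}{t_m}c_mP_Tg_m,\ \ \sum_{m\in\mathcal I}\frac{t'_m}{t_m}|c_m|,\ \ \sum_{m\in\mathcal I}t'_m\Big),
\]
whose rank is at most $\dim V_T+2\le CK$. Put $\tilde c_m=c_mt'_m/t_m$ for $m\in\mathcal I$, and $\tilde c_m=c_m$ for the other $m\in(K,J]$. The first constraint gives
\[
\Big\|\sum_{K<m\le J}(\tilde c_m-c_m)g_m\Big\|=\delta\Big\|\sum_{m\in\mathcal I}(t'_m-t_m)h_m\Big\|\le C\delta\sqrt K=CK^{-r}.
\]
The second constraint and \eqref{eq:tail} give $\sum_m|\tilde c_m|\le K^{1/2-p}$. By the third constraint and Step~1, at most $CK$ indices have $t'_m=1$. At most $CK$ indices have $0<t'_m<1$, and at most $CK$ have $t_m=1$. So the number of nonzero $\tilde c_m$ is at most $C_1K$, for a constant $C_1$.

\emph{Step 3: realization by the student.} Given $M$, choose $K=\lfloor M/(C_1+2)\rfloor$. Copy the first $K$ teacher neurons. Split each nonzero term $\tilde c_mg_m$ into $\lceil|\tilde c_m|K^{p+1/2}\rceil$ equal pieces. This gives at most $(C_1+1)K$ pieces, each with coefficient at most $K^{-p-1/2}$ in absolute value. Assign them to distinct indices $j\in(K,M]$, and set the unused blocks to zero.

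A piece $c\,g_\theta$ is realized at index $j$ by
\[
w^*_{1,j}=j^{-2\alpha_2}\theta,\qquad\bar w^*_{2,j}=j^{p-\gamma}c .
\]
The second quantity is $O(K^{-\gamma-1/2})$, hence at most $\frac12$ in absolute value once $M\ge M_0$. It is therefore attained with $|w^*_{2,j}|\le1$. Also $|w^*_{1,j}|\le J^\kappa\le M^{2r\kappa}$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ngd}]
Take $W^*$ of width $M_n$ from Proposition~\ref{prop:approx}. Here $\lambda_m=n^{-2-2\kappa}(m/M_n)^{2\vartheta}$, so
\[
\lambda\|W^*\|_{\cH_\vartheta}^2\le2n^{-2-2\kappa}M_n^{1+4r\kappa}\lesssim1/n .
\]
Apply Lemma~\ref{lem:oracle} with $K=\min\{M,\lceil M_nn^{(1+\kappa)/\vartheta}\rceil\}\ge M_n$. If $K<m\le M$, then $\lambda_m\ge1$, so the last sum in the lemma is bounded. Since $\sum_{m\le M_n}\log(M_n/m)\le M_n$ and $\vartheta\le\log n$,
\[
\sum_{m\le K}\log_+\frac1{\lambda_m}\le(2+2\kappa)K\log n+2\vartheta M_n\lesssim K\log n .
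\]
Therefore
\[
\E_{D_n}\E_\pi\cE\lesssim M_n^{-2r}+\frac{K\log n}n\lesssim\frac K{M_n}\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+1}} .
\]
Proposition~\ref{prop:mix} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Let $K=\lceil n^{1/\alpha_*}\rceil\le M$, and let $W^*$ consist of the first $K$ blocks of the teacher. By Cauchy--Schwarz, $\cE(W^*)\le\sum_{m>K}m^{-4\alpha_1-2\gamma}\lesssim K^{1-4\alpha_1-2\gamma}$. Also $\|W^*\|_{\cH_1}^2\le K^{2-2\bar\gamma}$ and $\lambda_m=m^2/\beta$. Lemma~\ref{lem:oracle} gives
\[
\E_{D_n}\E_\pi\cE\lesssim K^{1-4\alpha_1-2\gamma}+\frac{K^{2-2\bar\gamma}+K\log n}n+K^{-1-4\alpha_1}
\lesssim K^{1-4\alpha_1-2\bar\gamma}\log n,
\]
where we used $n\asymp K^{\alpha_*}$. Now apply Proposition~\ref{prop:mix}.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Put $h=\max\{1,(d+2)/(2d\kappa)\}$, so that $r=ph+1/(2d)$. Apply Lemma~\ref{lem:riesz} with $\tau^d=n^{1/(2r+1)}$, which gives $N\asymp n^{1/(2r+1)}$. Let $\delta=c_1n^{-1/2}$ and
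\[
f_z=\delta\sum_{j=1}^Nz_je_j,\qquad z\in\{0,1\}^N .
\]
Each $f_z$ has at most $(d+2)N$ neurons. Place them at indices in $(m_0,2m_0]$, where $m_0=\lceil C_1N^h\rceil$ and $C_1\ge d+2$. Since $2\kappa h\ge1+2/d$,
\[
\sum_mv_m^2\le CN\tau^2m_0^{-2\kappa}\le CC_1^{-2\kappa},
\qquad
\sum_mu_m^2\le CN\tau\delta^2m_0^{2p}\le CC_1^{2p}c_1^2\,\frac{N^{2r+1}}n .
\]
Choose $C_1$ large and then $c_1$ small. By Lemma~\ref{lem:coord}, every $f_z$ belongs to $\F$.

If $z$ and $z'$ differ in one coordinate, then by \eqref{eq:hell} the squared Hellinger distance between the two laws of $D_n$ is at most $Cn\|f_z-f_{z'}\|^2\le Cc_1^2$. For small $c_1$, their total variation distance is at most $\frac12$. Under this condition, Assouad's lemma \citep[Theorem~2.12]{tsy} states that $\max_z\E_z|\hat z-z|^2\ge N/4$ for every estimator $\hat z\in\{0,1\}^N$.

Given any $\fh$, let $\hat z$ minimize $\|\fh-f_{\hat z}\|$. By the triangle inequality and \eqref{eq:riesz},
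\[
\|\fh-f_z\|^2\ge\tfrac14\|f_{\hat z}-f_z\|^2\ge c\delta^2|\hat z-z|^2 .
\]
Hence $R_{\mathrm{all}}(\F)\gtrsim N/n\asymp n^{-2r/(2r+1)}$. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

We construct one frame of $L_2(\Omega)$ in which every neuron is sparse. It is a ridgelet frame of the kind studied by \citet{candes}, \citet{donoho} and \citet{GO}, combined with a Whitney-type partition of the cube. We need estimates that are uniform in the slope and hold up to the boundary, so we give the full argument.

\begin{Lemma}\label{lem:frame}
There is a countable family $(\phi_\iota)$ of real functions with $\sum_\iota\ip{f,\phi_\iota}^2=\|f\|^2$ for all $f\in L_2(\Omega)$, and there are explicit index sets $I_n$ of size polynomial in $n$, such that for all $\theta\in\R^{d+1}$ and $0<t\le1$,
\[
\sum_\iota|\ip{g_\theta,\phi_\iota}|^t\le C_t,\qquad\sum_{\iota\notin I_n}\ip{g_\theta,\phi_\iota}^2\le C/n .
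\]
\end{Lemma}

\begin{proof}
In this proof, vectors are split as $z=(z_1,z')\in\R\times\R^{d-1}$, and $[z]=(1+|z|^2)^{1/2}$. Hats denote Fourier transforms, $\hat f(\xi)=\int f(x)e^{-i\xi^\top x}\dd x$.

\emph{Step 1: a frame on $\R^d$.} Choose real, even, smooth functions $\Gamma_0,\dots,\Gamma_d$ with $\sum_i\Gamma_i^2=1$ and $|\partial^\alpha\Gamma_i(\xi)|\le C_\alpha[\xi]^{-|\alpha|}$. We take $\Gamma_0$ supported in $[-3,3]^d$, and $\Gamma_i$ supported in $\{|\xi_i|\ge\max(1,\|\xi\|_\infty/2)\}$ for $i\ge1$. Choose also real, even, smooth functions $h_0$ on $\R$ and $h_1$ on $\R^{d-1}$, supported in $\{\frac12\le|a|\le2\}$ and $[-1,1]^{d-1}$ respectively, such that
\[
\sum_{j\ge0}h_0(2^{-j}a)^2=1\quad(|a|\ge1),\qquad\sum_{\zeta\in\Z^{d-1}}h_1(\cdot-\zeta)^2=1 .
\]

We describe the elements for $\Gamma_1$. Those for $\Gamma_2,\dots,\Gamma_d$ are obtained by exchanging the roles of the coordinates. For $\tau\in\{1,2,4,\dots\}$ and $\zeta\in\Z^{d-1}$, put
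\[
H_{\tau,\zeta}(\xi)=\Gamma_1(\xi)\,h_0(\xi_1/\tau)\,h_1(\tau\xi'/\xi_1-\zeta),\qquad Bx=(\tau x_1+\zeta^\top x',\,x').
\]
Then $\sum_{\tau,\zeta}H_{\tau,\zeta}^2=\Gamma_1^2$. Only the $\zeta$ with $\|\zeta\|_\infty\le2\tau+1$ contribute, and we keep only these. Define $\Phi=\Phi_{\tau,\zeta}$ by
\[
\hat\Phi(\xi)=H_{\tau,\zeta}(B^\top\xi)=\Gamma_1(B^\top\xi)\,h_0(\xi_1)\,h_1(\xi'/\xi_1).
\]
This function is supported in $[-2,2]^d\cap\{|\xi_1|\ge\frac12\}$. Its derivatives are bounded uniformly in $\tau$ and $\zeta$, because $\|B\|_{\mathrm{op}}\le C\tau$ and $|B^\top\xi|\ge\tau/2$ on the support. Set
\[
\psi_{\tau,\zeta,l}(x)=\sqrt\tau\,\Phi(Bx-l),\qquad l\in\Z^d .
\]
Since $\det B=\tau$, Parseval's identity for Fourier series on $[-\pi,\pi]^d$ gives
\[
\sum_l\Big|\int f\psi_{\tau,\zeta,l}\Big|^2=(2\pi)^{-d}\int|\hat f|^2H_{\tau,\zeta}^2 .
\]
Add the integer translates of the inverse Fourier transform of $\Gamma_0$, which we count as having scale $\tau=1$. The resulting family is a Parseval frame of $L_2(\R^d)$.

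\emph{Step 2: coefficients of a windowed neuron.} Let $\chi$ be smooth and supported in $[0,1]^d$, and let $\theta=[w;b]$. Constants in this step depend on $\chi$ only through bounds on its derivatives, and they do not depend on $\theta$. For every integer $N\ge1$, the coefficients of $\chi g_\theta$ for $\Gamma_0$ are $O([l]^{-N})$. The other coefficients are
\[
c_{\tau,\zeta,l}=\int\chi g_\theta\psi_{\tau,\zeta,l}=\tau^{-1/2}\int\Phi(z)X(z)G(z)\,\dd z,
\]
where
\[
X(z)=\chi(B^{-1}(z+l)),\quad G(z)=\sigma(\omega^\top z+b_l),\quad
\omega=\Big(\frac{w_1}\tau,\ w'-\frac{w_1}\tau\zeta\Big),\quad b_l=b+\omega^\top l .
\]
Put $\bar\omega=\max\{1,|\omega|\}$, $\varepsilon_\zeta=|\omega_1|/\bar\omega\le1$ and $E_l=1+|l_1|/\tau+|l'|$. We claim that
\begin{equation}\label{eq:coef}
|c_{\tau,\zeta,l}|\le C_N\tau^{-1/2}E_l^{-N}\Big(\tau^{-N}+\varepsilon_\zeta^N[b_l/\bar\omega]^{-N}\Big).
\end{equation}

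We have $B^{-1}z=((z_1-\zeta^\top z')/\tau,z')$. So all derivatives of $X$ are bounded, and each derivative in $z_1$ gains a factor $1/\tau$. Moreover $[z]\gtrsim E_l$ on the support of $X$. Because $\hat\Phi$ vanishes for $|\xi_1|<\frac12$, we can write $\Phi=\partial_1^{2N}\tilde\Phi$, where $\tilde\Phi$ has uniformly bounded Schwartz seminorms. Integration by parts expresses $\int\Phi XG$ as a fixed linear combination of
\[
T_j=\int\tilde\Phi\;\partial_1^{2N-j}X\;\partial_1^jG,\qquad0\le j\le2N .
\]
For $j\le N$, move the $j$ derivatives off $G$ and use $|G|\le1$. This gives $|T_j|\le C\tau^{-N}E_l^{-N}$.

For $j>N$, use $\partial_1^jG=\omega_1^j\sigma^{(j)}(\omega^\top z+b_l)$. If $|\omega|\ge1$, integrate by parts $j-1$ times along $\omega/|\omega|$. If $|\omega|<1$, bound the integrand directly. Every derivative of $\sigma$ of positive order is $O(e^{-|\cdot|})$, so in both cases
\[
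|T_j|\le C\varepsilon_\zeta^jE_l^{-N}\int[z]^{-N-d-1}\,\bar\omega\,e^{-|\omega^\top z+b_l|}\,\dd z .
\]
Now $[b_l/\bar\omega]\le C[z]\,[\omega^\top z+b_l]$. The last integral is therefore at most
\[
C[b_l/\bar\omega]^{-N}\int[z]^{-d-1}\bar\omega\,e^{-|\omega^\top z+b_l|/2}\,\dd z\le C[b_l/\bar\omega]^{-N},
\]
where for $|\omega|\ge1$ one integrates first over the hyperplanes orthogonal to $\omega$. This proves \eqref{eq:coef}.

Choose $N$ with $Nt>d+1$, and sum the $t$-th powers of the two terms in \eqref{eq:coef}, leaving out the factor $\tau^{-1/2}$. The first term contributes at most $C\tau^{d-Nt}\le C$. The second vanishes if $w_1=0$. Otherwise, as $l_1$ varies, $b_l/\bar\omega$ runs through an arithmetic progression with step $\varepsilon_\zeta$. Its sum over $l$ is thus at most $C\varepsilon_\zeta^{Nt-1}$. Since
\[
\varepsilon_\zeta\le|\omega_1|/|\omega|=[\tau w'/w_1-\zeta]^{-1},
\]
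the sum over $\zeta$ is bounded too. We conclude that
\begin{equation}\label{eq:scale}
\sum_{\zeta,l}|c_{\tau,\zeta,l}|^t\le C_t\tau^{-t/2},
\end{equation}
which is summable over dyadic $\tau$.

By \eqref{eq:scale} with $t=1$, the squared coefficients with $\tau>n$ sum to $O(1/n)$. If $\tau\le n$ and $|l|>n^2$, then $E_l>n$. By \eqref{eq:coef} with large $N$, these squared coefficients also sum to $O(1/n)$.

\emph{Step 3: the cube.} Choose a smooth $h_2$ supported in $[-1,1]$ with $\sum_{j\in\Z}h_2(\cdot-j)^2=1$. For $k\in\Z^d$, let
\[
\chi_k(x)=\prod_{i=1}^dh_2\Big(\log\frac{x_i}{1-x_i}-k_i\Big),\qquad
\Omega_k=\prod_{i=1}^d[\sigma(k_i-1),\sigma(k_i+1)].
\]
Then $\sum_k\chi_k^2=1$ in the interior of $\Omega$. The function $\chi_k$ is supported in the box $\Omega_k$, whose volume is $|\Omega_k|\asymp e^{-\|k\|_1}$. Let $S_k$ be the increasing coordinatewise affine map from $[0,1]^d$ onto $\Omega_k$. Each side of $\Omega_k$ has length comparable to its distance from $\{0,1\}$. Hence the derivatives of $\chi_k\circ S_k$ are bounded uniformly in $k$.

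For $\psi$ in the frame of Step~1, define
\[
\phi_{k,\psi}=|\Omega_k|^{-1/2}\,\chi_k\cdot(\psi\circ S_k^{-1}).
\]
This is a Parseval frame of $L_2(\Omega)$, because $\sum_\psi\ip{f,\phi_{k,\psi}}^2=\|\chi_kf\|^2$. Moreover,
\[
\ip{g_\theta,\phi_{k,\psi}}=|\Omega_k|^{1/2}\int(\chi_k\circ S_k)(g_\theta\circ S_k)\,\psi,
\]
and $g_\theta\circ S_k$ is again a neuron. Step~2 and $\sum_k|\Omega_k|^{t/2}<\infty$ prove the first bound.

Let $I_n$ consist of the indices with $\|k\|_\infty\le\log n$, $\tau\le n$ and $|l|\le n^2$. The omitted boxes have total volume $O(1/n)$. In each retained box, Step~2 bounds the omitted squared coefficients by $C|\Omega_k|/n$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We combine hard thresholding \citep{DJ} with the classical median-of-means estimate. Let $c_\iota=\ip{\fo,\phi_\iota}$ and $\delta=(\log n)/\sqrt n$. Elements of a Parseval frame have norm at most one. So $y_i\phi_\iota(x_i)$ has mean $c_\iota$ and variance at most $(F+U)^2$.

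Split the sample into $\lceil8\log(n|I_n|)\rceil$ groups of equal size, discarding any remainder. Let $\tilde c_\iota$ be a median of the group averages of $y_i\phi_\iota(x_i)$. For large $n$, Chebyshev's inequality shows that each average is within $\delta/2$ of $c_\iota$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:good}
|\tilde c_\iota-c_\iota|\le\delta/2\qquad(\iota\in I_n).
\end{equation}
Let $\fh$ be the function $\sum_{\iota\in I_n}\tilde c_\iota1\{|\tilde c_\iota|>2\delta\}\phi_\iota$, truncated to $[-\log n,\log n]$. For large $n$ the truncation cannot increase the error, and the failure of \eqref{eq:good} contributes $O(\delta^2)$ to the risk.

Whenever $|\tilde c_\iota-c_\iota|\le\delta$, the thresholded coefficient has error at most $3\min\{|c_\iota|,\delta\}$. We have $\fo=\sum_\iota c_\iota\phi_\iota$, and synthesis in a Parseval frame has norm at most one. Thus, on the event \eqref{eq:good},
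\[
\|\fh-\fo\|^2\le9\sum_\iota\min\{c_\iota^2,\delta^2\}+\sum_{\iota\notin I_n}c_\iota^2 .
\]
The last sum is $O(1/n)$ by Lemma~\ref{lem:frame} and the triangle inequality, since the amplitudes of the teacher have bounded sum. For the first sum, take $W^*$ of width $M=\lceil n^{1/(2r+1)}\rceil$ from Proposition~\ref{prop:approx}. The function $f_{W^*}$ has at most $M$ neurons, each of amplitude at most $R$. For $0<t\le1$, Lemma~\ref{lem:frame} gives
\[
\sum_\iota\min\{c_\iota^2,\delta^2\}\le2\|\fo-f_{W^*}\|^2+2\delta^{2-t}\sum_\iota|\ip{f_{W^*},\phi_\iota}|^t
\le CM^{-2r}+C_tM\delta^{2-t}.
\]
Taking $t=\min\{\varepsilon,1\}$ proves the risk bound.

It remains to bound the running time. The cutoff functions can be chosen as explicit expressions in the standard bump function. The estimator needs polynomially many values of the functions $\phi_\iota$ with $\iota\in I_n$. Each value is a polynomially bounded explicit factor times a Fourier integral over $[-3,3]^d$, whose integrand has a polynomially bounded gradient. For any fixed $C$, a Riemann sum of polynomial size computes it to accuracy $n^{-C}$. For large $C$, the computed coefficients remain within $\delta$ of $c_\iota$ on the event \eqref{eq:good}, and the error in evaluating the final sum is $O(1/n)$. The risk bound is therefore unchanged.
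\end{proof}

\end{document}
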